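# A short proof of the guarantees for goal-oriented safe active learning in predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns its model online should remain safe, stop exploring, and then perform almost as well as one that knows the model. Boca de Giuli et al. (2026) state such a theorem for model predictive control (MPC) with a recurrent neural network (RNN) whose last layer is learned by Bayesian regression. We give a short proof whose only external ingredient is Ville's inequality. The confidence bound is one Gaussian integral, and exploration terminates because every exploration iteration raises a log-determinant that grows only logarithmically in time. The printed statement needs three qualifications: the optimistic problem can be infeasible, termination requires two conditions that the original proof uses tacitly, and the bound on the length of a phase depends on when the phase starts. Counterexamples show that each qualification is necessary. For networks with analytic activations and bounded constraint sets, we also prove termination with no further condition.

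## I. Introduction

Learning-based MPC must gather informative data without violating constraints that it knows only approximately. Boca de Giuli et al. (2026), cited below as [B], address this problem for RNNs with a Bayesian last layer (BLL). Their algorithm compares a pessimistic cost with an optimistic one and explores only while the two are far apart. Their main result, [B, Theorem 1], asserts recursive feasibility, safety, finite termination of exploration, and close-to-optimal performance. The aim of this paper is to prove these guarantees, for the same algorithm and the same constants, by a shorter and self-contained argument.

### A. Related work

The proof in [B], which is the only one we know of, builds on Lew et al. (2022) and Prajapat et al. (2025b). Its confidence bound splits the estimation error into a prior term and a noise term, and imports a self-normalised inequality for the latter. Its termination argument imports a logarithmic estimate from Prajapat et al. (2022), together with bounds on the information capacity of Gaussian processes (Srinivas et al., 2012; Vakili et al., 2021). It then derives an inclusion between two feasible sets and compares their optimisers. We retain from [B] the standard shifting argument for feasibility, the use of the $2\epsilon$ margin, and the optimism argument for performance.

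Our other tools come from sequential estimation. Gaussian mixtures of supermartingales were applied to linear regression by Abbasi-Yadkori et al. (2011), following de la Peña et al. (2009). Versions that absorb the prior error into the mixture, as we do, appear in Chowdhury et al. (2023), Flynn et al. (2023), and Kirschner et al. (2025). Counting informative samples by a determinant is the elliptical potential argument (Abbasi-Yadkori et al., 2011; Gales et al., 2022).

Prajapat et al. (2025a,b) recognise that safe exploration needs a geometric hypothesis, and the second of these works restricts attention to a connected set of policies. In system identification, Mania et al. (2022) show that piecewise affine features obstruct passive learning, and Musavi et al. (2024) show that analytic features do not. A similar distinction appears here.

### B. Main contribution

1. *A short proof.* We prove the four guarantees without self-normalised inequalities, information capacity, or any lemma of [B]. One two-sided cost inequality serves for both termination and performance. The counting step reduces to $\det(I+A)\ge 1+\operatorname{tr}A$, and it bounds the exploration iterations of *all* phases up to time $T$ by an explicit $O(\log^2T)$.
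2. *The scope of the theorem.* Wherever our statement differs from the printed one, we refute the printed version by an example. We also show that the tacit geometric condition is unnecessary for analytic networks, such as the gated recurrent unit (GRU) used in [B].

### C. Paper outline

Sections II and III set out the model and the exploration problem. Section IV recalls the algorithm and states the results. Section V contains the counterexamples, and Section VI concludes. The proofs are in the Appendix.

### D. Notation

We write $\|z\|_A^2=z^\top Az$, and $\mathcal B_r$ for the closed Euclidean ball of radius $r$ about the origin. The Pontryagin difference is $\mathcal S\ominus\mathcal B_r=\{z: z+\mathcal B_r\subseteq\mathcal S\}$. Sums and maxima over $h<H$ start at $h=0$, and $\inf\emptyset=+\infty$.

## II. Problem statement

As in [B], consider for $k\ge1$ the system with scalar output

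$$x_{k+1}=\phi(x_k,u_k),\qquad y_k^\star=\theta^{\star\top}x_k,\qquad \tilde y_k=y_k^\star+\eta_k. \tag{1}$$

The RNN map $\phi$ is known and continuous, the state $x_k\in\mathbb R^{n_x}$ is accessible, and $\theta^\star$ is unknown. The noise is conditionally $\sigma$-subGaussian. That is, for a filtration $(\mathcal F_k)$ in which $x_k$ is $\mathcal F_{k-1}$-measurable and $\eta_k$ is $\mathcal F_k$-measurable,

$$\mathbb E[e^{t\eta_k}\mid\mathcal F_{k-1}]\le e^{t^2\sigma^2/2}\qquad\text{for all }t\in\mathbb R.$$

The constraints are $x_k\in\mathcal X$, $u_k\in\mathcal U$, and $y_k^\star\in\mathcal Y=[y_{\min},y_{\max}]$. The stage cost is $\mathcal L_k(y)$. We fix a horizon $H\ge1$, a tolerance $\epsilon>0$, and a failure probability $\delta\in(0,1)$.

A *plan* at time $k$ is an input sequence $\mathbf u=(u_{0|k},\dots,u_{H-1|k})$. Its states are $x_{0|k}=x_k$ and $x_{h+1|k}=\phi(x_{h|k},u_{h|k})$, and its cost under a parameter $\theta$ is

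$$J_k(\theta,\mathbf u)=\sum_{h<H}\mathcal L_{k+h}(\theta^\top x_{h|k}).$$

We denote by $\Pi_k(\mathcal V,\mathcal S,\mathcal T)$ the set of plans with $u_{h|k}\in\mathcal V$ and $x_{h|k}\in\mathcal S$ for all $h<H$, and with $x_{H|k}\in\mathcal T$.

## III. Safe active learning via Bayesian last layer

The definitions in this section and the next, and Assumptions 1–4, are those of [B].

### A. Bayesian last layer

**Assumption 1.** The prior satisfies $\Lambda_0\succ0$ and $\|\theta^\star-\bar\theta_0\|_{\Lambda_0}^2\le C$ for a known $C>0$.

In information form, the BLL update is

$$\Lambda_k=\Lambda_{k-1}+x_kx_k^\top,\qquad \Lambda_k\bar\theta_k=\Lambda_{k-1}\bar\theta_{k-1}+x_k\tilde y_k. \tag{2}$$

The uncertainty $w_k$ and the output bounds are given by

$$d_k=\log\frac{\det\Lambda_k}{\det\Lambda_0},\qquad \beta_k=\sqrt{d_k+2\log(1/\delta)}+\frac{\sqrt C}{\sigma},\qquad w_k(x)=\sigma\beta_k\|x\|_{\Lambda_k^{-1}}, \tag{3}$$

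$$\operatorname{lb}_k(x)=\max_{0\le j\le k}\{\bar\theta_j^\top x-w_j(x)\},\qquad \operatorname{ub}_k(x)=\min_{0\le j\le k}\{\bar\theta_j^\top x+w_j(x)\}.$$

The following confidence bound is proved in Appendix A.

**Lemma 1.** *Under Assumption 1, the event $\mathcal E$ that $\operatorname{lb}_k(x)\le\theta^{\star\top}x\le\operatorname{ub}_k(x)$ for all $x$ and all $k\ge0$ has probability at least $1-\delta$.*

### B. Exploration problem

The pessimistic state set is

$$\mathcal X_k^{\rm p}=\{x\in\mathcal X: y_{\min}\le\operatorname{lb}_k(x)\le\operatorname{ub}_k(x)\le y_{\max}\}.$$

**Assumption 2.** There are terminal sets $\mathbb X_k\subseteq\mathcal X_k^{\rm p}$ with $\mathbb X_k\subseteq\mathbb X_{k+1}$. For each $k$, there is a law $u_f:\mathbb X_k\to\mathcal U\ominus\mathcal B_{2\epsilon}$ such that $\phi(x,u_f(x))\in\mathbb X_k\ominus\mathcal B_{2\epsilon}$ for all $x\in\mathbb X_k$.

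The *pessimistic plans* are the elements of $\mathcal U_k^{\rm p}=\Pi_k(\mathcal U,\mathcal X_k^{\rm p},\mathbb X_k)$. The exploration problem is

$$\min_{\mathbf u\in\mathcal U_k^{\rm p},\ \nu\ge0}\ \alpha_\nu\sum_{h<H}\nu_h+J_k(\bar\theta_k,\mathbf u)\qquad\text{s.t.}\quad w_k(x_{h|k})\ge\epsilon-\nu_h\quad(h<H), \tag{4}$$

and its minimiser is denoted by $(\mathbf u^{\rm e},\nu^{\rm e})$.

**Assumption 3.** The penalty is exact: $\alpha_\nu>0$ is so large that increasing it leaves the minimiser of (4) unchanged.

## IV. Finite exploration and close-to-optimal performance

### A. Pessimistic and optimistic control problems

**Assumption 4.** Every $\mathcal L_k$ is $L$-Lipschitz.

The pessimistic problem, with minimiser $\mathbf u^{\rm p}$, is

$$J_k^{\rm p}=\min_{\mathbf u\in\mathcal U_k^{\rm p}}P_k(\mathbf u),\qquad P_k(\mathbf u)=J_k(\bar\theta_k,\mathbf u)+L\sum_{h<H}w_k(x_{h|k}). \tag{5}$$

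For the optimistic problem, let

$$\begin{aligned}
\Theta_k&=\{\theta:\operatorname{lb}_k(x)\le\theta^\top x\le\operatorname{ub}_k(x)\text{ for all }x\in\mathcal X\},\\
\mathcal X_k^{\rm o}&=\{x\in\mathcal X:\operatorname{lb}_k(x)\le y_{\max}-2\epsilon,\ \operatorname{ub}_k(x)\ge y_{\min}+2\epsilon\}.
\end{aligned}$$

The *optimistic plans* are the elements of $\mathcal U_k^{\rm o}=\Pi_k(\mathcal U\ominus\mathcal B_{2\epsilon},\mathcal X_k^{\rm o},\mathbb X_k\ominus\mathcal B_{2\epsilon})$, and

$$J_k^{\rm o}=\inf\{J_k(\theta,\mathbf u):\theta\in\Theta_k,\ \mathbf u\in\mathcal U_k^{\rm o}\}. \tag{6}$$

The benchmark set $\mathcal U_k^\star$ is defined like $\mathcal U_k^{\rm o}$, with $\mathcal X_k^{\rm o}$ replaced by $\{x\in\mathcal X:\theta^{\star\top}x\in\mathcal Y\ominus\mathcal B_{2\epsilon}\}$. In [B], the sets $\mathcal X_k^{\rm o}$, $\mathcal U_k^{\rm o}$, and $\mathcal U_k^\star$ carry an additional superscript $2\epsilon$.

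### B. Algorithm description

Set $\xi=2L\epsilon H$. The update (2) is performed at every time step, and the first decision time is $k=1$.

> **Algorithm 1** ([B]). At a decision time $k$, compute $J_k^{\rm p}$ and $J_k^{\rm o}$.
>
> - *Exploration iteration.* If $J_k^{\rm p}-J_k^{\rm o}>\xi$, solve (4). Let $h^\star$ be the least $h\in\{1,\dots,H-1\}$ with $\nu_h^{\rm e}=0$, or $h^\star=H$ if there is none. Apply the first $h^\star$ inputs of $\mathbf u^{\rm e}$. The next decision time is $k+h^\star$.
> - *Goal-reaching step.* Otherwise, apply the first input of $\mathbf u^{\rm p}$. The next decision time is $k+1$.

An *exploration phase* is a maximal run of consecutive exploration iterations. The algorithm presupposes that (4) and (5) have measurably selected minimisers whenever they are feasible. Should they be infeasible, we let it apply a fixed input, so that the closed loop is always defined.

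### C. Theoretical guarantees

The termination proof in [B] relies on two conditions that are not listed among its assumptions.

**Assumption 5.** (a) The set $\mathcal X$ is bounded. (b) At each decision time, $\mathcal U_k^{\rm o}\setminus\mathcal U_k^{\rm p}$ is empty or has a limit point in $\mathcal U_k^{\rm p}$.

Condition (a) underlies the capacity bounds quoted in [B]. Condition (b) is used where that proof chooses a plan in $\mathcal U_k^{\rm o}\setminus\mathcal U_k^{\rm p}$ arbitrarily close to $\mathcal U_k^{\rm p}$. Since $\mathcal U_k^{\rm o}\cap\mathcal U_k^{\rm p}$ is relatively closed in $\mathcal U_k^{\rm o}$, condition (b) holds whenever each connected component of $\mathcal U_k^{\rm o}$ meets $\mathcal U_k^{\rm p}$.

For bounded $\mathcal X$, put $R=\sup_{x\in\mathcal X}\|x\|_{\Lambda_0^{-1}}^2$ and $\bar d_k=n_x\log(1+Rk)$. Let $\bar\beta_k$ be given by (3) with $\bar d_k$ in place of $d_k$, and define

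$$N(T)=2\bar d_{T+H}\left(1+\frac{H\sigma^2\bar\beta_T^2}{\epsilon^2}\right)=O(\log^2T).$$

The main result is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–4 hold and let $x_1\in\mathbb X_1$. On $\mathcal E$, and hence with probability at least $1-\delta$, Algorithm 1 has the following properties.*

1. *Recursive feasibility: problems (4) and (5) are feasible for all $k$. Problem (6) is feasible whenever $\mathcal U_k^\star\ne\emptyset$.*
2. *Safety: $x_k\in\mathcal X$, $u_k\in\mathcal U$, and $y_k^\star\in\mathcal Y$ for all $k$.*
3. *Finite termination of exploration: under Assumption 5, at most $N(T)$ exploration iterations start in $[1,T]$. In particular, a phase starting at time $k_0$ switches to goal-reaching after at most $n^\star=\max\{n\in\mathbb N:n\le N(k_0+nH)\}<\infty$ iterations.*
4. *Close-to-optimal performance: if $J_k^{\rm p}-J_k^{\rm o}\le\xi$, then*
$$J_k(\theta^\star,\mathbf u^{\rm p})\le\inf_{\mathbf u\in\mathcal U_k^\star}J_k(\theta^\star,\mathbf u)+\xi.$$

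This differs from a literal reading of [B, Theorem 1] in three places, and in each of them the literal reading is false.

- Problem (6) is claimed there to be always feasible, which Example 1 refutes. The failure is harmless, because $J_k^{\rm o}=+\infty$ selects a safe goal-reaching step.
- Assumption 5 is not stated there. Examples 2 and 3 show that neither part can simply be omitted.
- The dependence of $n^\star$ on $k_0$ is not displayed there, although the inequality that defines $n^\star$ in that proof involves absolute time. Example 4 shows that no single bound need cover all phases.

Condition (b) can be dropped for GRU, LSTM, and other networks built from sigmoid and tanh activations. The proof, in Appendix C, modifies one step of the proof of Theorem 1.

**Theorem 2.** *Let Assumptions 1–4 hold and let $x_1\in\mathbb X_1$. Suppose that $\phi$ is real analytic and that $\mathcal X$ and $\mathcal U$ are bounded. On $\mathcal E$, a phase starting at time $k_0$ switches to goal-reaching after at most $n^\star(k_0)$ iterations, where $n^\star(k_0)$ is finite and deterministic.*

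## V. Case studies

### A. Settings

Take $n_x=H=2$, $\epsilon=1/2$, and $\sigma=C=L=1$, so that $\xi=2$. Let $\eta_k\equiv0$ and $\bar\theta_0=\theta^\star$. Then $\bar\theta_k\equiv\theta^\star$, and the closed loop is deterministic once a rule for breaking ties is fixed. Let

$$\phi(x,u)=g(u),\qquad x_1=g(0)=(1,0),\qquad \mathbb X_k=x_1+\mathcal B_1,\qquad u_f=0.$$

Unless stated otherwise,

$$g(u)=(1,u),\quad \mathcal X=[-4,4]^2,\quad \mathcal U=[-4,4],\quad \mathcal Y=[-2,2],\quad \theta^\star=0,\quad \mathcal L_k(y)=-\min\{|y|,3\},$$

and $\Lambda_0=\beta_0^2I$. The last choice is legitimate because $\beta_0$ does not depend on $\Lambda_0$, and it gives $w_0(x)=\|x\|_2$.

With these data, $\operatorname{ub}_k=-\operatorname{lb}_k=\min_{j\le k}w_j$, which is at most $2$ on $\mathbb X_k$. Hence Assumptions 1, 2, and 4 hold. Moreover $J_k(\bar\theta_k,\cdot)\equiv0$, so Assumption 3 holds and $J_k^{\rm p}\ge0$.

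### B. Counterexamples

**Example 1 (infeasible optimistic problem).** Take $\Lambda_0=16\beta_0^2I$ and $\mathcal Y=[-1/2,2]$. Since $w_0\le1/2$ on $\mathbb X_k$, Assumption 2 still holds. However, $\operatorname{ub}_1(x_1)\le1/4<y_{\min}+2\epsilon$, so $\mathcal U_1^{\rm o}=\emptyset$.

**Example 2 (unbounded states).** Take $\mathcal X=\mathbb R^2$ and $\mathcal U=\mathbb R$. Assumption 5(b) holds, because $\mathcal U_k^{\rm o}=\mathbb R\times\{0\}$ is connected and contains the pessimistic plan $(0,0)$. Every $\Theta_k$ contains $(0,s)$ for some $s>0$, and the plan $(3/s,0)$ then gives $J_k^{\rm o}\le-3$. Exploration never ends.

**Example 3 (a region that cannot be approached).** Let $g$ interpolate linearly between the values $(1,0),(5,0),(5,3),(1,3)$ at $u=0,1,2,3$, and extend it by constants outside $[0,3]$. This is a ReLU network, and Assumption 5(a) holds.

The values of $g$ that lie in $\mathcal X$ have second coordinate $0$ or $3$. If $x_1,\dots,x_k$ lie on the first axis, then $w_j(x)\ge|x^{(2)}|$ for all $j\le k$, so no state with second coordinate $3$ belongs to $\mathcal X_k^{\rm p}$. By induction, the state never leaves the first axis. The same inequality gives $(0,1)\in\Theta_k$, and the plan $(3,0)$ gives $J_k^{\rm o}\le-3$. Again, exploration never ends.

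**Example 4 (arbitrarily long phases).** Take $\theta^\star=(0,1)$ and $\mathcal Y=[-10,10]$. The output constraints are inactive, so $\mathcal U_k^{\rm p}=[-4,4]\times[-1,1]$ and $\mathcal U_k^{\rm o}=[-3,3]\times\{0\}$. Let $m_k\in[-4,4]$ and $S_k$ be the minimiser and the minimum of

$$t\mapsto\beta_0^2(1+t^2)+\sum_{j=1}^k(y_j^\star-t)^2.$$

Then $S_{k+1}\le S_k+64$, and inverting $\Lambda_k$ gives

$$w_k(g(u))^2=\beta_k^2\left(\frac1{\beta_0^2+k}+\frac{(u-m_k)^2}{S_k}\right),\qquad \det\Lambda_k=(\beta_0^2+k)S_k.$$

In particular, $\beta_k\to\infty$ and $\beta_k^2=O(\log k)$.

Set $\mathcal L_1=0$ and $\mathcal L_{k+1}(y)=-c_k|y-m_k|$, with $c_k\in\{0,1\}$ chosen below. As $m_k$ depends only on $\mathcal L_1,\dots,\mathcal L_k$, this recursion defines a fixed sequence of costs. In (4), the least slack and the cost are both nonincreasing functions of $|u_{0|k}-m_k|$. They therefore have a common minimiser, and Assumptions 1–5 all hold.

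First keep $c_k=0$. By Theorem 1, goal-reaching steps occur at arbitrarily late times. Such a step applies $u_k=m_k$ and leaves $m_k$ and $S_k$ unchanged. The next cost difference is then $2\beta_{k+1}/\sqrt{\beta_0^2+k+1}$, which is at most $\xi$ for large $k$. So the algorithm eventually stays in goal-reaching, with $S_k$ constant.

Given $\ell$, wait for such a time $\tau$ with $\beta_\tau^2\ge S_\tau+64\ell$, and set $c_k=1$ for $\tau\le k\le\tau+\ell$. At these times $w_k(g(u))\ge|u-m_k|$, so $J_k^{\rm p}\ge\mathcal L_k(y_k^\star)$. Meanwhile, $\theta^\star$ and one of the plans $(\pm3,0)$ give $J_k^{\rm o}\le\mathcal L_k(y_k^\star)-3$. The resulting phase has at least $\ell/2$ iterations. Repeating the construction for $\ell=1,2,\dots$ yields a single run with phases of unbounded length.

## VI. Conclusion

The guarantees of goal-oriented safe active learning follow from one Gaussian integral, one cost inequality, and one determinant count. Safety and performance hold under the assumptions printed in [B]. Termination holds under the two further conditions used in the original proof, and also for every analytic network with bounded constraint sets.

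## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

[B] Boca de Giuli, L., La Bella, A., Prajapat, M., Köhler, J., Scampicchio, A., Scattolini, R. and Zeilinger, M. (2026). Goal-oriented safe active learning for predictive control using Bayesian recurrent neural networks. arXiv:2604.12542.

Chowdhury, S. R., Saux, P., Maillard, O.-A. and Gopalan, A. (2023). Bregman deviations of generic exponential families. *COLT*. arXiv:2201.07306.

de la Peña, V. H., Lai, T. L. and Shao, Q.-M. (2009). *Self-Normalized Processes*. Springer.

Flynn, H., Reeb, D., Kandemir, M. and Peters, J. (2023). Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. *NeurIPS*. arXiv:2309.14298.

Gales, S., Sethuraman, S. and Jun, K.-S. (2022). Norm-agnostic linear bandits. *AISTATS*. arXiv:2205.01257.

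Kirschner, J., Krause, A., Meziu, M. and Mutný, M. (2025). Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.

Lew, T., Sharma, A., Harrison, J., Bylard, A. and Pavone, M. (2022). Safe active dynamics learning and control: A sequential exploration–exploitation framework. *IEEE Transactions on Robotics* 38(5), 2888–2907.

Mania, H., Jordan, M. I. and Recht, B. (2022). Active learning for nonlinear system identification with guarantees. *Journal of Machine Learning Research* 23.

Musavi, N., Guo, Z., Dullerud, G. and Li, Y. (2024). Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. *NeurIPS*. arXiv:2411.00656.

Prajapat, M., Turchetta, M., Zeilinger, M. and Krause, A. (2022). Near-optimal multi-agent learning for safe coverage control. *NeurIPS*.

Prajapat, M., Köhler, J., Turchetta, M., Krause, A. and Zeilinger, M. (2025a). Safe guaranteed exploration for non-linear systems. *IEEE Transactions on Automatic Control*. arXiv:2402.06562.

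Prajapat, M., Köhler, J., Zeilinger, M. and Krause, A. (2025b). Safe and near-optimal control with online dynamics learning. arXiv:2509.16650.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory* 58(5), 3250–3265.

Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

## Appendix

### A. Proof of Lemma 1

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with constant $M_0>0$ satisfies $\sup_kM_k\le M_0/\delta$ with probability at least $1-\delta$.

Put $s_k=\Lambda_k(\bar\theta_k-\theta^\star)/\sigma$. By (2), $s_k=s_{k-1}+\eta_kx_k/\sigma$. The noise assumption thus makes $\exp(v^\top s_k-\frac12\|v\|_{\Lambda_k}^2)$ a supermartingale for each $v\in\mathbb R^{n_x}$. By Tonelli's theorem, so is its integral over $v$,

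$$M_k=\frac{(2\pi)^{n_x/2}}{\sqrt{\det\Lambda_k}}\exp\left(\frac{\|\bar\theta_k-\theta^\star\|_{\Lambda_k}^2}{2\sigma^2}\right).$$

Taking logarithms in $M_k\le M_0/\delta$ and using Assumption 1 gives, for all $k\ge0$,

$$\sigma^{-2}\|\bar\theta_k-\theta^\star\|_{\Lambda_k}^2\le d_k+2\log(1/\delta)+C/\sigma^2\le\beta_k^2.$$

By Cauchy–Schwarz, $|(\bar\theta_k-\theta^\star)^\top x|\le w_k(x)$ for all $k$ and $x$. ∎

### B. Proof of Theorem 1

We work on $\mathcal E$, where the definitions give $\theta^\star\in\Theta_k$, $\mathcal U_k^\star\subseteq\mathcal U_k^{\rm o}$, and $\mathcal X_k^{\rm p}\subseteq\mathcal X_{k+1}^{\rm p}$. Let

$$W_k(\mathbf u)=\max_{h<H}w_k(x_{h|k}),$$

which is continuous in $\mathbf u$. Every $\theta\in\Theta_k$ satisfies $|(\theta-\bar\theta_k)^\top x|\le w_k(x)$ on $\mathcal X$. Assumption 4 therefore yields

$$J_k(\theta,\mathbf u)\le P_k(\mathbf u)\le J_k(\theta,\mathbf u)+2LH\,W_k(\mathbf u)\qquad(\theta\in\Theta_k,\ \mathbf u\in\mathcal U_k^{\rm p}). \tag{7}$$

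**(1) Recursive feasibility.** At $k=1$, the law $u_f$ generates a pessimistic plan. After the first input of a pessimistic plan is applied, dropping that input and appending $u_f$ gives a pessimistic plan at the next time, because $\mathcal X_k^{\rm p}$ and $\mathbb X_k$ are nondecreasing. Hence $\mathcal U_k^{\rm p}\ne\emptyset$ for all $k$, and (4) and (5) are feasible. Any plan in $\mathcal U_k^\star$, paired with $\theta^\star$, is feasible for (6).

**(2) Safety.** By the previous part, every applied input is the first input of a pessimistic plan. Thus $u_k\in\mathcal U$ and $x_k\in\mathcal X_k^{\rm p}\subseteq\mathcal X$, and so $y_k^\star\in[\operatorname{lb}_k(x_k),\operatorname{ub}_k(x_k)]\subseteq\mathcal Y$.

**(3) Finite termination of exploration.** Suppose that an exploration iteration starts at time $k$.

*Step 1: some pessimistic plan has $W_k\ge\epsilon$.* Since $0\le\operatorname{ub}_k-\operatorname{lb}_k\le2w_k$,

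$$\text{every optimistic plan with }W_k\le\epsilon\text{ is pessimistic.} \tag{8}$$

By the switching test, there are $\theta\in\Theta_k$ and $\mathbf u^{\rm o}\in\mathcal U_k^{\rm o}$ with $J_k(\theta,\mathbf u^{\rm o})+\xi<J_k^{\rm p}$. Then

$$W_k(\mathbf u^{\rm o})>\epsilon, \tag{9}$$

as otherwise (8) and (7) would give $J_k^{\rm p}\le P_k(\mathbf u^{\rm o})\le J_k(\theta,\mathbf u^{\rm o})+\xi$. If $\mathbf u^{\rm o}$ is pessimistic, it is the required plan. If not, take the limit point in Assumption 5(b). It has $W_k\ge\epsilon$ by (8) and continuity.

*Step 2: the executed trajectory is informative.* Suppose that some pessimistic plan has $W_k\ge r$, where $0<r\le\epsilon$. We claim that

$$\sum_{t=k}^{k+h^\star}w_k(x_t)^2\ge r^2/H. \tag{10}$$

If $h^\star<H$, the last term alone is at least $\epsilon^2$. If $h^\star=H$, the whole plan $\mathbf u^{\rm e}$ is executed. Letting $\alpha_\nu\to\infty$ in Assumption 3 shows that $\mathbf u^{\rm e}$ minimises the total slack. Equivalently, it maximises $\sum_{h<H}\min\{w_k(x_{h|k}),\epsilon\}$ over $\mathcal U_k^{\rm p}$. This maximum is at least $r$, and Cauchy–Schwarz gives (10).

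*Step 3: counting.* Apply $\det(I+A)\ge1+\operatorname{tr}A$ to the positive semidefinite matrix $A=\Lambda_{k-1}^{-1/2}(\Lambda_{k+h^\star}-\Lambda_{k-1})\Lambda_{k-1}^{-1/2}$. Using $\Lambda_{k-1}^{-1}\succeq\Lambda_k^{-1}$, then (10) and $\log(1+a)\ge(1+1/a)^{-1}$, we obtain

$$d_{k+h^\star}-d_{k-1}\ \ge\ \log\Big(1+\sum_{t=k}^{k+h^\star}\|x_t\|_{\Lambda_k^{-1}}^2\Big)\ \ge\ \Big(1+\frac{H\sigma^2\beta_k^2}{r^2}\Big)^{-1}. \tag{11}$$

By safety, $x_tx_t^\top\preceq R\Lambda_0$ for all $t$. Hence $\Lambda_t\preceq(1+Rt)\Lambda_0$, so $d_t\le\bar d_t$ and $\beta_t\le\bar\beta_t$.

Sum (11), with $r=\epsilon$, over the exploration iterations starting in $[1,T]$. Each time lies in at most two of the intervals $[k,k+h^\star]$, so the left-hand sides total at most $2\bar d_{T+H}$. There are therefore at most $N(T)$ such iterations. The first $n$ iterations of a phase all start by time $k_0+nH$, so $n\le N(k_0+nH)$. Since $N(T)=O(\log^2T)$, only finitely many $n$ satisfy this inequality.

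**(4) Close-to-optimal performance.** By (7), the switching test, and the inclusions $\theta^\star\in\Theta_k$ and $\mathcal U_k^\star\subseteq\mathcal U_k^{\rm o}$,

$$J_k(\theta^\star,\mathbf u^{\rm p})\le J_k^{\rm p}\le J_k^{\rm o}+\xi\le\inf_{\mathbf u\in\mathcal U_k^\star}J_k(\theta^\star,\mathbf u)+\xi.\qquad∎$$

### C. Proof of Theorem 2

We use the following case of the classical two-constants theorem (Ransford, 1995, Section 4.3). Let $\Omega\subset\mathbb C$ be an open rectangle containing $[0,1]$, and let $0<s_0<1$. There is an $\omega\in(0,1)$ such that every bounded holomorphic function $f$ on $\Omega$ satisfies

$$|f(1)|\le\Big(\max_{[0,s_0]}|f|\Big)^{\omega}\Big(\sup_\Omega|f|\Big)^{1-\omega}. \tag{12}$$

Here $\omega$ is the harmonic measure, seen from $1$, of the slit $[0,s_0]$ in $\Omega\setminus[0,s_0]$.

Assumption 5(b) entered Appendix B only at the end of Step 1, so (9) remains valid. Consider an exploration iteration that starts at a state $x_k\in\mathbb X_k$. Let $\mathbf u^f$ be the plan generated by $u_f$, and put

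$$\mathbf u(s)=\mathbf u^f+s(\mathbf u^{\rm o}-\mathbf u^f).$$

Fix a closed ball $K$ containing $\mathcal X\times\mathcal U^H$. The maps $(x_k,\mathbf u)\mapsto x_{h|k}$, $h\le H$, are uniformly continuous on $K$. By the $2\epsilon$ margins in Assumption 2, there is therefore an $s_0\in(0,1)$, depending only on $\phi$, $K$, $H$, and $\epsilon$, such that $\mathbf u(s)$ has all its inputs in $\mathcal U$ and all its states in $\mathbb X_k$ for $s\in[0,s_0]$. These plans are pessimistic.

Choose $h<H$ attaining the maximum in (9), and let $z(s)$ be the state $x_{h|k}$ of the plan $\mathbf u(s)$. Choose $v$ with $\|v\|_{\Lambda_k}=\sigma\beta_k$ and $v^\top z(1)=w_k(z(1))$, and put $f(s)=v^\top z(s)$. Then $f(1)>\epsilon$, and $|f(s)|\le W_k(\mathbf u(s))$ for real $s$.

The state maps are real analytic, so they have bounded holomorphic extensions to a complex neighbourhood of $K$. Also, $\|v\|_{\Lambda_0}\le\sigma\beta_k$. Hence $f$ is holomorphic with $|f|\le M\beta_k$ on a rectangle $\Omega\supset[0,1]$, where $\Omega$ and $M$ are deterministic and independent of $k$. We may take $M\ge\epsilon/\beta_0$. By (12), some pessimistic plan has

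$$W_k\ge r_k:=\epsilon\left(\frac{\epsilon}{M\beta_k}\right)^{1/\omega-1},\qquad 0<r_k\le\epsilon.$$

Thus (10) and (11) hold with $r=r_k$ for every exploration iteration that starts in the terminal set. By the first case of Step 2, they also hold for every iteration with $h^\star<H$. An iteration with $h^\star=H$ ends in the terminal set, so at least one of any two consecutive exploration iterations satisfies (11).

Summing as in Step 3 over the first $n$ iterations of the phase, with $T=k_0+nH$, gives

$$\lfloor n/2\rfloor\le2\bar d_{T+H}\big(1+c\,\bar\beta_T^{2/\omega}\big)=O\big((\log T)^{1+1/\omega}\big)$$

for a deterministic constant $c$. Only finitely many $n$ satisfy this inequality, and the largest of them serves as $n^\star(k_0)$. ∎
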